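# Invariant Convex Sets Characterize Exact SDP Relaxations for Classes of Quadratic Optimization Problems with Norm and Distance Terms

Claude

*Autonomous unpublished manuscript*

**Abstract** Kim and Kojima proved that a sign condition makes both the SDP relaxation and a much smaller SOCP relaxation of a nonconvex quadratic optimization problem exact. We ask which other classes behave in this way. A class is specified by a set of quadratic terms in vector variables. Its objective and constraints are nonnegative combinations of these terms, placed on any variables, plus any constants. If the terms include the squared norm, exactness of the SDP relaxation on the class implies exactness of the relaxation that keeps one principal block per term. If they also include the squared distance, the SDP relaxation is exact on the class if and only if the steepest descent flows of all terms preserve a common convex set with nonempty interior and satisfy a curvature inequality along its lines. Otherwise, for rational terms, the class is NP-hard. Finally, consider a homogeneous quadratic map that determines the squared norm linearly and has an injective derivative at some point. We show that it can replace the componentwise square in the theorem of Kim and Kojima exactly when it is, up to a linear map, the square of a Euclidean Jordan algebra.

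**Key words.** Nonconvex quadratic optimization problem, semidefinite programming relaxation, second order cone programming relaxation, invariant convex set, Euclidean Jordan algebra

## 1 Introduction

This paper studies classes of quadratic optimization problems (QOPs) whose semidefinite programming (SDP) relaxation is exact for any number of constraints and any sparsity graph.

The two standard examples look unrelated. The first is the class of convex QOPs. The second is due to Kim and Kojima [11], who extended work of Zhang [21]. Its coefficient matrices have nonpositive off-diagonal elements, possibly after sign changes, and the vector of squared variables may be restricted to a closed convex set. For this class they proved that the $2\times2$ principal minors already give an exact second order cone programming (SOCP) relaxation. They proposed branching until the subproblems fall into one of the two classes. This raises two questions. Are there other classes of this kind? Is it an accident that the small blocks do as well as the full semidefinite constraint?

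Later work has produced many sufficient conditions. Sojoudi and Lavaei [18] combined signs with the cycle structure of the sparsity graph, and Azuma, Fukuda, Kim and Yamashita [2] treated forests. Burer and Ye [5] and Wang and Kılınç-Karzan [20] gave conditions on the Lagrange multipliers. Argue, Kılınç-Karzan and Wang [1] studied constraint sets that are exact for every objective. Kojima, Kim and Arima [12, 13] showed how exact subproblems can be joined. For variables with finitely many values, Thapper and Živný [19] proved that a class defined by finite-valued cost terms is either solved by its basic linear programming relaxation or NP-hard.

Our goal is to answer the two questions for classes of QOPs defined by their terms. The variables may be vectors of any dimension. We prove the following.

1. The SDP relaxation of a QOP is exact if all its functions are *inward* for one closed convex set with nonempty interior (Theorem 3.3). This means that their steepest descent directions never point out of the set, and that a curvature inequality holds along any lines the set contains. The whole space gives convex QOPs, and an orthant gives the class of [11].

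2. If a class contains the term $\|y\|^2$ and its SDP relaxation is exact, then the relaxation with one principal block per term is exact (Theorem 3.4).

3. If a class contains $\|y\|^2$ and $\|y-z\|^2$, then inwardness is also necessary (Theorem 3.6). When it fails and the terms are rational, the class is NP-hard (Proposition 3.7). For scalar variables, the only such exact classes are separable combinations of the two standard examples (Corollary 4.1).

4. For vector variables there are further classes. The theorem of [11], with its square root formula, holds in every Euclidean Jordan algebra (Theorem 4.2). Under a normalization and a rank condition, no other notion of a square is possible (Theorem 4.3).

Several ideas come from elsewhere. The boundary condition in the definition of inwardness is Nagumo's invariance condition [15]. For cones and linear maps it is the cross-positivity of Schneider and Vidyasagar [17], also called the Z-property [7]. The link between invariant convex sets and maps that decrease a quadratic form is the Beurling–Deny principle, in the form given by Ouhabaz [16]. Minimal nonexpansive retractions go back to Bruck [4]. Our averaging maps and retracts correspond to the polymorphisms and cores used in [19]. Using concentration of measure as a pigeonhole principle follows Gromov and Milman [8].

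Section 2 defines the classes and the two relaxations. Section 3 proves the general results. Section 4 treats scalar variables, distance constraints and Jordan algebras. Section 5 discusses the limits of the results.

We write $\mathcal S^d$ for the real symmetric $d\times d$ matrices, $A\bullet B$ for the trace inner product, and $A\succeq O$ for positive semidefiniteness. For a quadratic function $f(x)=x^TQx+2q^Tx+\gamma$ we put
$$Q_f=Q,\qquad [f]=\begin{pmatrix}\gamma&q^T\\ q&Q\end{pmatrix}.$$
The normal cone of a closed convex set $C$ at $x\in C$ is $N_C(x)=\{\nu:\nu^T(z-x)\le0\ \text{for all } z\in C\}$. The lineality space of $C$ consists of the directions of the lines in $C$, together with $0$.

## 2 A general QOP with vector variables and its two relaxations

We fix finitely many *types*. A variable of type $\tau$ takes values in $\mathbb R^{d_\tau}$. A *term* is a polynomial $f(y_1,\dots,y_r)$ of degree at most two whose arguments have specified types. Let $\Gamma$ be a finite or infinite set of terms.

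Take variables $x=(x_1;\dots;x_n)$, each with a type. A *placed term* is a function $t(x)=f(x_{i_1},\dots,x_{i_r})$ with $f\in\Gamma$ and matching types. Indices may repeat. A *$\Gamma$-QOP* is a problem
$$\text{minimize } f_0(x)\quad\text{subject to } f_p(x)\le0\ \ (1\le p\le m),\tag{1}$$
where $f_p=\gamma_p+\sum_a w_{pa}t_a$ for finitely many placed terms $t_a$, weights $w_{pa}\ge0$ and constants $\gamma_p\in\mathbb R$.

Its SDP relaxation is
$$\text{minimize } [f_0]\bullet X\quad\text{subject to } [f_p]\bullet X\le0\ \ (1\le p\le m),\ \ X_{00}=1,\ \ X\succeq O.\tag{2}$$
We denote by $X_{ii}$ the diagonal block that belongs to $x_i$. Every $X\succeq O$ with $X_{00}=1$ is the moment matrix $\mathbb E\,(1;\xi)(1;\xi)^T$ of a finitely supported random vector $\xi$, and also of a Gaussian one.

The *block relaxation* replaces $X\succeq O$ by weaker conditions. For each $t_a$, the principal submatrix indexed by $0$ and by the variables of $t_a$ must be positive semidefinite. We impose the same condition for each single variable.

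If all terms are quadratic forms, the index $0$ can be left out of the blocks, because the other entries in row $0$ may be set to zero. For scalar variables and forms in at most two of them, the blocks then have order at most two. This is the SOCP relaxation of [11].

**Definition 2.1.** *A relaxation is exact on $\Gamma$ if its optimal value equals that of (1) for every $\Gamma$-QOP. An infeasible problem has value $+\infty$.*

**Lemma 2.2.** *Either relaxation is exact on $\Gamma$ if and only if the following holds. For every finite list of placed terms $t_a$, and every $X$ with $X_{00}=1$ that satisfies the semidefinite conditions of that relaxation, there is a point $\hat x$ with*
$$t_a(\hat x)\le[t_a]\bullet X\quad\text{for all } a.\tag{3}$$

*Proof:* The weights are nonnegative, so (3) turns each feasible $X$ into a feasible point with no larger objective value. Conversely, apply exactness to the zero objective and the constraints $t_a(x)-[t_a]\bullet X\le0$. ∎

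Suppose that $\Gamma$ contains the components of a quadratic map $s$ with both signs. Then (3) preserves the value of each $s(x_i)$. A constraint $(s(x_1),\dots,s(x_n))\in\mathcal F$ can therefore be added to (1), and its linearization to the relaxation. This covers the constraint $x^2\in\mathcal F$ of [11, 21].

When we say that $\Gamma$ contains $\|y\|^2$ or $\|y-z\|^2$, we mean that it does so for every type, with $y$ and $z$ of the same type. The maps and sets constructed below also come one for each type. We omit the type from the notation.

**Lemma 2.3.** *Assume that $\Gamma$ contains $\|y\|^2$ and that the SDP relaxation is exact on $\Gamma$. For every $N$ there are maps $g:(\mathbb R^d)^N\to\mathbb R^d$ such that*
$$f\big(g(u^1),\dots,g(u^r)\big)\le\frac1N\sum_{k=1}^N f(u^1_k,\dots,u^r_k)\tag{4}$$
*for all $f\in\Gamma$ and all $N$-tuples $u^1,\dots,u^r$ of matching types.*

*Proof:* Regard each value $g(u)$ as a variable. Given finitely many inequalities (4), choose $k$ uniformly at random and assign $u_k$ to every variable $g(u)$ that occurs. Lemma 2.2, applied to the moment matrix of this assignment, solves these inequalities.

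The inequality for $\|y\|^2$ confines each $g(u)$ to a compact ball. By Tychonoff's theorem, all the inequalities have a common solution. ∎

## 3 The classes that are solved by the SDP and block relaxations

### 3.1 A sufficient condition

**Definition 3.1.** *A trap is a pair $(C,h)$. Here $C$ is a closed convex set with nonempty interior and lineality space $L$, and $h:L\to L^\perp$ is a map with $\|h(\ell)\|\le\|\ell\|$. A quadratic function $f$ is inward for the trap if*

- (I1) $\ \nu^T\nabla f(x)\ge0$ *for all $x\in C$ and $\nu\in N_C(x)$;*
- (I2) $\ h(\ell)^TQ_f\,h(\ell)\le\ell^TQ_f\,\ell$ *for all $\ell\in L$.*

Condition (I1) says that the flow $\dot x=-\nabla f(x)$ preserves $C$ [15]. Condition (I2) is vacuous if $C$ contains no line. For $h=0$ it says that $f$ is convex along the lines of $C$. The inward functions form a convex cone, which contains the constants and $\|x-c\|^2$ for each $c\in C$.

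If $C$ is the whole space, the inward functions are the convex ones. If $C$ is the nonnegative orthant, (I1) requires $(Qx+q)_i\le0$ whenever $x\ge0$ and $x_i=0$. This holds exactly when all off-diagonal elements of $[f]$ are nonpositive.

**Lemma 3.2.** *Assume that $f$ satisfies (I1).*

*(a) Every minimizer of $f$ over $C$ is a stationary point of $f$.*

*(b) If $c\in\operatorname{int}C$ and $\varepsilon>0$, then $f+\varepsilon\|\cdot-c\|^2$ has no stationary point on the boundary of $C$.*

*Proof:* At a minimizer $x$ we have $-\nabla f(x)\in N_C(x)$, so (I1) gives $\nabla f(x)=0$. At a boundary point $x$, take a nonzero $\nu\in N_C(x)$. Then $\nu^T(x-c)>0$ and $\nu^T\nabla f(x)\ge0$, which proves (b). ∎

**Theorem 3.3.** *(An extension of Theorems 3.1 and 3.4 of [11].) Let $(C,h)$ be a trap, and let $\bar X\succeq O$ with $\bar X_{00}=1$. There is a point $\hat x\in C$ such that $f(\hat x)\le[f]\bullet\bar X$ for every inward $f$.*

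*Proof:* Fix $c\in\operatorname{int}C$ and put $f_1=\|x-c\|^2$. The inequality for $f_1$ defines a compact set. It therefore suffices to treat finitely many inward functions $f_1,\dots,f_m$.

Put $b_p=[f_p]\bullet\bar X$. For $\theta>0$, minimize
$$\Psi(X)=\sum_{p=1}^m\exp\big(\theta([f_p]\bullet X-b_p)\big)$$
over $\{X\succeq O:X_{00}=1\}$. The sublevel sets are compact because of $f_1$, so there is a minimizer $X^\theta$.

By first order optimality, $X^\theta$ also minimizes $[\varphi]\bullet X$ over the same set, where $\varphi=\sum_p\lambda_pf_p$ and all $\lambda_p>0$. Write $X^\theta$ as the moment matrix of a finitely supported random vector. Every point of its support minimizes $\varphi$ over the whole space. Hence $Q_\varphi\succeq O$, and the minimizers of $\varphi$ form an affine space $A=x^*+\ker Q_\varphi$. We show in three steps that $A$ is a single point of $C$.

First, $A$ meets $C$. Let $z_\varepsilon$ minimize the strongly convex function $\varphi+\varepsilon f_1$ over $C$. By Lemma 3.2(a) it is the unconstrained minimizer. Thus
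$$f_1(z_\varepsilon)\le f_1(x^*),\qquad \varphi(z_\varepsilon)\le\varphi(x^*)+\varepsilon f_1(x^*).$$
Any limit point as $\varepsilon\to0$ lies in $A\cap C$.

Second, $A$ misses the boundary of $C$, by Lemma 3.2(b) and $\lambda_1>0$. Since $A$ is connected, $A\subset C$. It follows that $\ker Q_\varphi\subset L$.

Third, let $\ell\in\ker Q_\varphi$. Condition (I2) gives $h(\ell)^TQ_\varphi h(\ell)\le0$. Hence $h(\ell)\in\ker Q_\varphi\cap L^\perp=\{0\}$. Now (I2) gives $\ell^TQ_{f_p}\ell\ge0$ for every $p$, and so
$$0=\ell^TQ_\varphi\ell\ge\lambda_1\|\ell\|^2 .$$
Thus $\ell=0$.

Consequently $X^\theta$ is the moment matrix of one point $x^\theta\in C$. From $\Psi(X^\theta)\le\Psi(\bar X)=m$ we obtain
$$f_p(x^\theta)\le b_p+\theta^{-1}\log m\qquad(1\le p\le m).$$
The points $x^\theta$ stay bounded as $\theta\to\infty$, and any limit point serves as $\hat x$. ∎

### 3.2 From the SDP relaxation to the block relaxation

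The next theorem does not assume that there is a trap.

**Theorem 3.4.** *Assume that $\Gamma$ contains $\|y\|^2$. If the SDP relaxation is exact on $\Gamma$, then so is the block relaxation.*

*Proof:* Let $X$ satisfy the block conditions for a finite list of placed terms $t_a$. We verify (3).

Let $\mu_i$ be the Gaussian distribution whose moment matrix is the block of $x_i$. Let $\pi_a$ be the Gaussian distribution whose moment matrix is the block of $t_a$. A Gaussian is determined by its first two moments, so the marginals of $\pi_a$ are the corresponding $\mu_i$. Also $\mathbb E_{\pi_a}t_a=[t_a]\bullet X$.

On $N$-tuples we use the distance
$$\rho(u,v)=\Big(\frac1N\sum_{k=1}^N\|u_k-v_k\|^2\Big)^{1/2}.$$
Choose $R>0$ with $R^2\ge2\operatorname{tr}X_{ii}$ for all $i$. Fix $\varepsilon\in(0,1)$. For each type, cover the ball of radius $R$ about $0$ by at most $K$ balls of radius $\varepsilon$ with centers in it. The number $K$ does not depend on $N$.

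Let $g$ be given by Lemma 2.3. By Markov's inequality, the set $B=\{u:\rho(u,0)\le R\}$ has $\mu_i^N$-measure at least $1/2$. By (4), $\|g(u)\|\le R$ on $B$. So for each $i$ there is a center $y_i$ such that the closure of
$$A_i=\{u\in B:\|g(u)-y_i\|\le\varepsilon\}$$
has $\mu_i^N$-measure at least $1/(2K)$.

Consider $F(u)=\rho(u,A_i)$ under $\mu_i^N$. As a function of standard Gaussian variables it has Lipschitz constant at most $R/\sqrt N$. The Gaussian Poincaré inequality bounds the variance by the square of that constant. On the other hand,
$$\operatorname{Var}F\ge\varepsilon^2\,\Pr(F=0)\Pr(F\ge\varepsilon).$$
Therefore
$$\mu_i^N\{u:\rho(u,A_i)\ge\varepsilon\}\le\frac{2KR^2}{\varepsilon^2N}.\tag{5}$$

Let $t_a=f(x_{i_1},\dots,x_{i_r})$. Draw $N$ independent samples from $\pi_a$, and let $u^j$ list the sampled values of $x_{i_j}$. Take $N$ large enough for all the finitely many $a$. By (5) and the law of large numbers, some outcome satisfies
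$$\rho(u^j,A_{i_j})<\varepsilon\ \ (1\le j\le r),\qquad \frac1N\sum_k f(u^1_k,\dots,u^r_k)\le[t_a]\bullet X+\varepsilon .$$
Choose $v^j\in A_{i_j}$ with $\rho(u^j,v^j)<\varepsilon$. Then
$$\begin{aligned}
f(y_{i_1},\dots,y_{i_r})&\le f\big(g(v^1),\dots,g(v^r)\big)+\kappa\varepsilon\\
&\le\frac1N\sum_k f(v^1_k,\dots,v^r_k)+\kappa\varepsilon\\
&\le\frac1N\sum_k f(u^1_k,\dots,u^r_k)+2\kappa\varepsilon ,
\end{aligned}$$
where $\kappa$ depends only on $f$ and $R$. The second step is (4). The third uses the Cauchy–Schwarz inequality and the fact that $f$ is quadratic.

The same point $y=(y_1;\dots;y_n)$ therefore satisfies $t_a(y)\le[t_a]\bullet X+O(\varepsilon)$ for all $a$. Since $\|y_i\|\le R$, a limit point as $\varepsilon\to0$ satisfies (3). ∎

A product of traps is a trap, with $h$ acting on each factor. When every type has a trap, we call a term *inward* if it is inward for the product of the traps of its arguments.

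**Corollary 3.5.** *(An extension of Theorem 3.5 of [11].) Assume that every type has a trap and that every term of $\Gamma$ is inward. Then both relaxations are exact on $\Gamma$. The point $\hat x$ in (3) can be chosen with each $\hat x_i$ in the set $C$ of its type.*

*Proof:* Translating the variables changes each block by a congruence, so we may assume that $0\in C$ for every type. Then $\|y\|^2$ is inward, and we add it to $\Gamma$.

The normal cone of a product is the product of the normal cones. Hence every placed term is inward for the product of the traps of $x_1,\dots,x_n$. Theorem 3.3 gives exactness of the SDP relaxation, and Theorem 3.4 gives exactness of the block relaxation. To move $\hat x$ into the product set, apply Theorem 3.3 to $(1;\hat x)(1;\hat x)^T$. ∎

### 3.3 The converse

Both standard examples contain the terms $y^2$ and $(y-z)^2$. These two terms are enough to force the existence of a trap.

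**Theorem 3.6.** *Assume that $\Gamma$ contains $\|y\|^2$ and $\|y-z\|^2$. The following are equivalent.*

*(a) The SDP relaxation is exact on $\Gamma$.*

*(b) The block relaxation is exact on $\Gamma$.*

*(c) There is a trap for each type such that every term of $\Gamma$ is inward.*

*Proof:* Corollary 3.5 gives (c) ⇒ (b), and (b) ⇒ (a) is immediate. Assume (a).

*Step 1: a convex retract.* Let $\mathcal T$ be the set of maps $S:\mathbb R^d\to\mathbb R^d$, one for each type, that satisfy
$$f(Sy_1,\dots,Sy_r)\le f(y_1,\dots,y_r)\quad\text{for all } f\in\Gamma\text{ and all } y.$$
This set contains the identity and is closed under composition. The two assumed terms show that its members fix $0$ and are nonexpansive. By the Arzelà–Ascoli theorem, $\mathcal T$ is a compact topological semigroup under locally uniform convergence.

Every compact Hausdorff topological semigroup has an idempotent $T$ for which $T\mathcal TT$ is a group with identity $T$ [10, Chapters 1–2]. Take such a $T$ and let $D$ be its range. Then $D$ is the fixed point set of a nonexpansive map of a Euclidean space, so it is closed and convex. It contains $0$.

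Let $g$ be given by Lemma 2.3 with $N=2$. The map $Sy=g(y,y)$ belongs to $\mathcal T$. Let $P$ be the inverse of $TST$ in the group $T\mathcal TT$, and replace $g$ by $P\circ g$. Inequality (4) still holds. Since $P=TP=PT$, we now also have
$$g(u,v)\in D\ \text{ for all } u,v,\qquad g(c,c)=c\ \text{ for all } c\in D.\tag{6}$$

*Step 2: condition (I1) on $D$.* Fix $f\in\Gamma$. We use the same letters for sets and maps and for their products over the arguments of $f$. Let $y\in D$. For small $\theta>0$, the function
$$\psi(z)=f(z)+\frac{\|z-y\|^2}{2\theta}$$
is strongly convex. It satisfies $\psi(Tz)\le\psi(z)$, because $Ty=y$. Its unique minimizer $z_\theta$ therefore lies in $D$. For $\nu\in N_D(y)$ we obtain
$$\nu^T\nabla f(z_\theta)=-\theta^{-1}\nu^T(z_\theta-y)\ge0.$$
Since $z_\theta\to y$ as $\theta\to0$, it follows that $\nu^T\nabla f(y)\ge0$.

*Step 3: a set with nonempty interior.* Let $V$ be the linear span of $D$, and let $L_0$ be the lineality space of $D$. Put $C=D+V^\perp$. This set is closed and convex, has nonempty interior, and has lineality space $L=L_0+V^\perp$.

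Every vector of $V^\perp$ is normal to $D$ at every point. By Step 2, $\nabla f(y)\in V$ for all $y\in D$. As $0\in D$, this gives $Q_fV\subset V$. By symmetry, $Q_fV^\perp\subset V^\perp$.

Let $y\in D$, $w\in V^\perp$ and $\nu\in N_C(y+w)$. Then $\nu\in V\cap N_D(y)$, and
$$\nu^T\nabla f(y+w)=\nu^T\nabla f(y)+2\nu^TQ_fw=\nu^T\nabla f(y)\ge0 .$$
So (I1) holds on $C$.

*Step 4: the map $h$.* For $u\in\mathbb R^d$ and $c\in D$, apply (4) to the term $\|y-z\|^2$ and use (6). This gives
$$\|g(u,-u)-c\|^2\le\tfrac12\|u-c\|^2+\tfrac12\|u+c\|^2=\|u\|^2+\|c\|^2 .$$
Thus $-2c^Tg(u,-u)\le\|u\|^2$ for every $c$ in the subspace $L_0\subset D$. It follows that
$$g(u,-u)\in V\cap L_0^\perp=L^\perp .$$

By (4), the maps $h_k(u)=g(ku,-ku)/k$ are nonexpansive and fix $0$. Along a subsequence they converge pointwise, for all types, to maps $h$ with values in $L^\perp$ and with $\|h(u)\|\le\|u\|$. For $f\in\Gamma$, inequality (4) gives
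$$f\big(k\,h_k(u)\big)\le\tfrac12f(ku)+\tfrac12f(-ku)=k^2u^TQ_fu+f(0).$$
Divide by $k^2$ and pass to the limit. The restriction of $h$ to $L$ satisfies (I2). ∎

An elementary reduction shows that the remaining classes are hard, whatever method is used.

**Proposition 3.7.** *Assume that $\Gamma$ has rational coefficients and contains $\|y\|^2$. If the SDP relaxation is not exact on $\Gamma$, then deciding feasibility of $\Gamma$-QOPs with rational data is NP-hard.*

*Proof:* Take a list $t=(t_1,\dots,t_k)$ for which (3) fails, and include all the terms $\|x_i\|^2$ in it. The set
$$U=\{u\in\mathbb R^k:t(x)\le u\text{ for some } x\}$$
is closed. It is not convex, because $([t_j]\bullet X)_j$ lies in its convex hull but not in $U$. So $U$ has two points whose open segment misses $U$. Increasing them slightly gives rational $a,b\in U$ with
$$a+\theta(b-a)\notin U\qquad(1/4\le\theta\le3/4).$$

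Define
$$\alpha(x)=\max\Big\{0,\ \max_{b_j>a_j}\frac{t_j(x)-a_j}{b_j-a_j}\Big\},\qquad
\beta(x)=\max\Big\{0,\ \max_{a_j>b_j}\frac{t_j(x)-b_j}{a_j-b_j}\Big\}.$$
Impose $\alpha+\beta\le1$, and $t_j\le a_j$ whenever $a_j=b_j$. A solution satisfies $t(x)\le a+\theta(b-a)$ for every $\theta\in[\alpha,1-\beta]$. Hence $\alpha>3/4$ or $\beta>3/4$. Any point with $t(x)\le a$ is a solution with $\alpha=0$, and any point with $t(x)\le b$ is a solution with $\beta=0$.

Given a 3SAT formula, use one copy of this system for each Boolean variable. Give a positive literal the cost $\beta$ and a negative literal the cost $\alpha$. Require the three costs in each clause to sum to at most $2$. Expanding the maxima turns each condition into a bounded number of constraints of the form (1).

A satisfying assignment gives a feasible point. Conversely, given a feasible point, declare a variable true when $\alpha>3/4$. Every false literal then costs more than $3/4$, so no clause has three false literals. ∎

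## 4 Special classes

### 4.1 QOPs with scalar variables

**Corollary 4.1.** *Assume that all types are scalar and that $\Gamma$ contains $y^2$ and $(y-z)^2$. The SDP relaxation is exact on $\Gamma$ if and only if the types can be split into two groups so that each term is a sum $f'+f''$ of the following kind.*

- *$f'$ is a convex function of the arguments from the first group.*
- *$f''$ depends on the arguments from the second group, and $[f'']$ has nonpositive off-diagonal elements after substitutions $y\mapsto c_\tau\pm y$ that depend only on the type.*

*Proof:* For sufficiency, use the trap $\mathbb R$ for the first group and half-lines for the second.

For necessity, Theorem 3.6 gives each type a line, a bounded interval or a half-line. Suppose that the set of argument $j$ has an endpoint with outward normal $\nu$, and that the set of argument $k\ne j$ is unbounded in direction $\sigma$. Letting $y_k$ tend to infinity in (I1) gives $\nu\sigma(Q_f)_{jk}\ge0$. It follows that $(Q_f)_{jk}=0$ whenever the two sets are of different kinds. Thus $f$ splits into three parts.

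The part on the lines is convex by (I2), since $h=0$ there. The part on the half-lines has the stated signs, as noted after Definition 3.1.

To the part on the bounded intervals add $\varepsilon\|y-c\|^2$, where $c$ is an interior point of the box. By Lemma 3.2, the sum attains its minimum over the box at an interior point, so it is convex. Let $\varepsilon\to0$. The lines and bounded intervals then form the first group. ∎

### 4.2 QOPs with attracting and repelling points

Let $e$ be a unit vector. Take $C=\{y:e^Ty\ge0\}$ and $h(\ell)=\|\ell\|e$ for $\ell\perp e$. The following terms are inward:
$$\|y-z\|^2,\qquad \|y-c\|^2\ \ (e^Tc\ge0),\qquad -\|y-a\|^2\ \ (e^Ta\le0).$$
Condition (I1) is checked with the normal $-e$. Condition (I2) is the triangle inequality for the first term and an equality for the others.

Consider a network of points with upper bounds on their mutual distances. Each point must lie inside some closed balls and outside some open balls. The objective is a nonnegative combination of the terms above. By Corollary 3.5, the relaxation with one block per edge is exact whenever a hyperplane separates, even weakly, all the attracting centers $c$ from all the repelling centers $a$. The number of balls and their radii are arbitrary. Related results for a single point were obtained by Beck [3]; see also [20]. This example shows why Definition 3.1 allows $h\ne0$.

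### 4.3 QOPs over Euclidean Jordan algebras

A Euclidean Jordan algebra is a Euclidean space with a commutative bilinear product that has a unit and satisfies
$$y\circ(y^2\circ z)=y^2\circ(y\circ z),\qquad \langle a\circ y,z\rangle=\langle y,a\circ z\rangle ,$$
where $y^2=y\circ y$. We use the following facts from [6].

- (J1) The squares form a self-dual closed convex cone $K$. Each element of $K$ has a unique square root in $K$. If $y,z\in K$ and $\langle y,z\rangle=0$, then $y\circ z=0$.
- (J2) (Koecher–Vinberg; Theorem III.3.1 of [6] and its proof.) Suppose that the linear automorphisms of a self-dual cone act transitively on its interior. Then it is the cone of squares of a Euclidean Jordan algebra with the given inner product. The symmetric elements of the Lie algebra of its automorphism group are exactly the maps $y\mapsto a\circ y$.

Let each $x_i$ range over such an algebra, with cone $K_i$. Consider problem (1) with the additional constraint $(x_1^2,\dots,x_n^2)\in\mathcal F$, where $\mathcal F$ is closed and convex, and with
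$$f_p(x)=\gamma_p+\sum_i\langle a_{pi},x_i^2\rangle-\sum_i\langle b_{pi},x_i\rangle-\sum_{i,j}\langle x_i,\Phi_{pij}x_j\rangle .\tag{7}$$
In the relaxations, $x_i^2$ becomes a linear function $s_i(X)$ of $X_{ii}$.

**Theorem 4.2.** *Assume that $b_{pi}\in K_i$ and that the linear maps $\Phi_{pij}$ send $K_j$ into $K_i$. Let $X$ be an optimal solution of the SDP relaxation or of the block relaxation. Then $\hat x_i=\sqrt{s_i(X)}$ $(1\le i\le n)$ is an optimal solution of the QOP.*

*Proof:* Use the traps $K_i$, which contain no lines. A normal at $y\in K_i$ has the form $-z$, with $z\in K_i$ and $\langle y,z\rangle=0$. By (J1),
$$\langle z,a\circ y\rangle=\langle y\circ z,a\rangle=0,$$
so $\langle a,y^2\rangle$ is inward for every $a$. By self-duality, the adjoint of $\Phi_{pij}$ sends $K_i$ into $K_j$. Hence every partial gradient of the other terms in (7) lies, on the product of the cones, in the negative of its cone. These terms are inward too.

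Corollary 3.5 gives $\hat x_i\in K_i$ with $\hat x_i^2=s_i(X)$ and $f_p(\hat x)\le[f_p]\bullet X$ for all $p$. The formula follows from the uniqueness of the square root. ∎

For the algebra $\mathbb R$, this is the formula of [11]. For symmetric matrix variables $Y_i$, the theorem allows convex constraints on the matrices $Y_i^2$, together with the terms $\operatorname{tr}(AY_i^2)$, $-\operatorname{tr}(BY_i)$ and $-\operatorname{tr}(Y_i\Phi(Y_j))$. Here $A$ is any symmetric matrix, $B\succeq O$, and $\Phi$ is any positive linear map. In this matrix case the rounding inequality is closely related to Lieb's concavity theorem [14] and to Hiai's extension to positive maps [9].

For matrices of order at least two, no linear change of variables reduces this class to the sign condition. The forms $\operatorname{tr}(AY^2)$ occur with both signs, so they would all have to become diagonal. They include the squared norm, so the maps $Y\mapsto AY+YA$ would have to commute, which they do not.

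We now show that the Jordan structure is forced. Let $\mathcal A\subset\mathcal S^d$ be a subspace with basis $A_1,\dots,A_k$, and put $s(y)=(y^TA_1y,\dots,y^TA_ky)$. If $s$ is to take over the role of the square in [11], the class must at least contain
$$\Gamma_{\mathcal A}=\{y^TAy:A\in\mathcal A\}\cup\{-y^Tz\}.$$

**Theorem 4.3.** *Assume that $I\in\mathcal A$ and that the derivative of $s$ has rank $d$ at some point. The SDP relaxation is exact on $\Gamma_{\mathcal A}$ if and only if $\mathbb R^d$, with its standard inner product, is a Euclidean Jordan algebra in which the forms $y^TAy$ $(A\in\mathcal A)$ are exactly the forms $\langle a,y^2\rangle$ $(a\in\mathbb R^d)$.*

*Proof:* If the algebra exists, the terms are inward by the proof of Theorem 4.2, and Corollary 3.5 applies.

Conversely, assume exactness. The function $\|y-z\|^2$ is a nonnegative combination of terms of $\Gamma_{\mathcal A}$, so Theorem 3.6 supplies a trap $(C,h)$.

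*Step 1: invariance.* Let $A\in\mathcal A$ and $y\in C$. For small $|\theta|$, the function $\theta z^TAz+\|z-y\|^2$ of $z$ is strongly convex and satisfies (I1). Lemma 3.2(a) gives $(I+\theta A)^{-1}y\in C$. Since $e^A=\lim_k(I-A/k)^{-k}$ and $-A\in\mathcal A$, we obtain $e^AC=C$.

Taking multiples of $I$ shows that $C$ is a cone. Each $A\in\mathcal A$ preserves the lineality space $L$, and hence also $L^\perp$.

*Step 2: $C$ contains no line.* Applying (I2) to $A$ and $-A$ gives $s(h(\ell))=s(\ell)$ for $\ell\in L$. For $y\in L^\perp$ it follows that
$$s(y+\ell)=s(y)+s(h(\ell))=\tfrac12s\big(y+h(\ell)\big)+\tfrac12s\big(y-h(\ell)\big).$$
Apply Theorem 3.3 in the space $L^\perp$, with the trap $C\cap L^\perp$. It shows that the right-hand side equals $s(\hat y)$ for some $\hat y\in L^\perp$.

Thus $s(\mathbb R^d)=s(L^\perp)$. The first set has dimension $d$ by the rank assumption, and the second has dimension at most $\dim L^\perp$. Therefore $L=\{0\}$.

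*Step 3: transitivity.* Let $G$ be the group generated by the maps $e^A$, $A\in\mathcal A$. The rank assumption says that $\mathcal Ay=\mathbb R^d$ for some $y$, and hence for a dense set of $y$. Choose such a $y$ in $\operatorname{int}C$. The map $A\mapsto e^Ay$ is a submersion at $0$, so the orbit $Gy$ contains a neighborhood of $y$.

Thompson's metric
$$\delta(u,v)=\min\{\theta\ge0:\ e^\theta u-v\in C,\ e^\theta v-u\in C\}$$
on $\operatorname{int}C$ is $G$-invariant and induces the usual topology. The orbit therefore contains a $\delta$-ball of one fixed radius about each of its points. So it is open and closed in $\operatorname{int}C$, and it equals $\operatorname{int}C$.

*Step 4: self-duality.* The generators of $G$ are symmetric, so $G$ preserves the dual cone $C^*$. The argument of Step 3 shows that $G$ is also transitive on $\operatorname{int}C^*$.

The two interiors meet. Otherwise some $z\ne0$ would be nonnegative on $C$ and nonpositive on $C^*$. Then $z\in C^*$, and so $z^Tz\le0$. Two orbits that meet are equal, so $C=C^*$.

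By (J2), $C$ is the cone of squares of a Euclidean Jordan algebra, and $\mathcal A$ lies in its $d$-dimensional space of multiplication maps. Since $\dim\mathcal A\ge d$, the two spaces coincide. Finally, $\langle y,a\circ y\rangle=\langle a,y^2\rangle$. ∎

By the classification in [6], the possible squares are built from real numbers, spin factors, Hermitian matrices over the real numbers, the complex numbers or the quaternions, and $3\times3$ Hermitian matrices over the octonions.

## 5 Concluding discussions

(A) The agreement of the SDP and SOCP relaxations in [11] is an instance of a general fact. For every class defined by terms that include the squared norm, an exact SDP relaxation can be replaced by blocks whose order depends only on the terms. With the squared distance as well, exactness is equivalent to inwardness. These statements concern classes in which terms can be placed freely. They give no necessary condition for an individual QOP, for a restricted graph such as a forest, or for a bounded number of constraints.

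(B) The distance term cannot be dropped from Theorem 3.6. Let $y=(u;v)\in\mathbb R^2\times\mathbb R^2$, and let $\Gamma$ consist of the forms $u^TAu+v^TAv$ with $A\in\mathcal S^2$. Every positive semidefinite matrix of order two equals some $uu^T+vv^T$, so the SDP relaxation is exact on $\Gamma$. As in Step 1 of Theorem 4.3, a trap would be a cone invariant under all maps $e^A\oplus e^A$. The group they generate contains $-I$, so the trap would be the whole space. This is impossible, because $-\|y\|^2\in\Gamma$ is not convex.

(C) For a given polyhedral set without lines, inwardness can be checked with one linear program per facet. We have no algorithm that decides whether a trap exists for a given finite family. Such an algorithm, even for a restricted family of sets, would let the branch-and-bound methods proposed in [11] stop at more subproblems than the convex and sign-restricted ones.

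## References

[1] C. J. Argue, F. Kılınç-Karzan, A. L. Wang (2023) Necessary and sufficient conditions for rank-one generated cones, *Mathematics of Operations Research* **48**, 100–126.

[2] G. Azuma, M. Fukuda, S. Kim, M. Yamashita (2022) Exact SDP relaxations of quadratically constrained quadratic programs with forest structures, *Journal of Global Optimization* **82**, 243–262.

[3] A. Beck (2007) On the convexity of a class of quadratic mappings and its application to the problem of finding the smallest ball enclosing a given intersection of balls, *Journal of Global Optimization* **39**, 113–126.

[4] R. E. Bruck (1973) Properties of fixed-point sets of nonexpansive mappings in Banach spaces, *Transactions of the American Mathematical Society* **179**, 251–262.

[5] S. Burer, Y. Ye (2020) Exact semidefinite formulations for a class of (random and non-random) nonconvex quadratic programs, *Mathematical Programming* **181**, 1–17.

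[6] J. Faraut, A. Korányi (1994) *Analysis on Symmetric Cones*, Oxford University Press.

[7] M. S. Gowda, J. Tao (2009) Z-transformations on proper and symmetric cones, *Mathematical Programming* **117**, 195–221.

[8] M. Gromov, V. D. Milman (1983) A topological application of the isoperimetric inequality, *American Journal of Mathematics* **105**, 843–854.

[9] F. Hiai (2013) Concavity of certain matrix trace and norm functions, *Linear Algebra and its Applications* **439**, 1568–1589.

[10] N. Hindman, D. Strauss (1998) *Algebra in the Stone–Čech Compactification*, de Gruyter.

[11] S. Kim, M. Kojima (2003) Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations, *Computational Optimization and Applications* **26**, 143–154.

[12] M. Kojima, S. Kim, N. Arima (2026) Separable QCQPs and their exact SDP relaxations, arXiv:2604.02968.

[13] M. Kojima, S. Kim, N. Arima (2026) Local-to-global exactness of SDP relaxations for sparse QCQPs, arXiv:2606.21823.

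[14] E. H. Lieb (1973) Convex trace functions and the Wigner–Yanase–Dyson conjecture, *Advances in Mathematics* **11**, 267–288.

[15] M. Nagumo (1942) Über die Lage der Integralkurven gewöhnlicher Differentialgleichungen, *Proceedings of the Physico-Mathematical Society of Japan* **24**, 551–559.

[16] E. M. Ouhabaz (1996) Invariance of closed convex sets and domination criteria for semigroups, *Potential Analysis* **5**, 611–625.

[17] H. Schneider, M. Vidyasagar (1970) Cross-positive matrices, *SIAM Journal on Numerical Analysis* **7**, 508–519.

[18] S. Sojoudi, J. Lavaei (2014) Exactness of semidefinite relaxations for nonlinear optimization problems with underlying graph structure, *SIAM Journal on Optimization* **24**, 1746–1778.

[19] J. Thapper, S. Živný (2016) The complexity of finite-valued CSPs, *Journal of the ACM* **63**, Article 37.

[20] A. L. Wang, F. Kılınç-Karzan (2022) On the tightness of SDP relaxations of QCQPs, *Mathematical Programming* **193**, 33–73.

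[21] S. Zhang (2000) Quadratic maximization and semidefinite relaxation, *Mathematical Programming* **87**, 453–465.
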